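# Residual Compression in Closed Loop: Sharp, Dimension-Free Stability for DDIM with Exact Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel diffusion systems save bandwidth by sending a compressed difference between a tensor and its last reconstruction. Compression errors move the sampler, which changes the next tensor to be sent. Existing analyses control this loop by contraction or Lipschitz assumptions. We show that neither is needed for DDIM with the exact denoiser of any distribution in a ball of radius $R$.

Let the noise level fall by a factor $1+h$ per step, and let the devices exchange the denoiser's output through any compressor that removes a fraction $\delta\ge 2h$ of the squared residual. The time-weighted mean squared error is then $O(R^2h/\delta)$ in every dimension, and the result is exactly the uncompressed sampler's output from a correspondingly perturbed seed. For $\delta\le1/2$ and at least $3/h$ steps, this worst-case rate is tight.

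If the compressed tensor is a hidden activation with an invertible linear readout of condition number $\kappa$, the worst-case error vanishes with $h$ when $(1-\delta)\kappa^2<1$, and does not when $(1-\delta)\kappa^2>1$. Finally, when devices exchange the state itself, combining a fresh local patch with an outdated remote patch can fail in high dimension however small the steps are. Giving every device the same outdated input keeps the seed perturbation small.

## 1 Introduction

Large diffusion models are served on several accelerators, which exchange tensors at every denoising step. DistriFusion [2] and PipeFusion [3] hide this traffic by computing with activations from the previous step. CompactFusion, by Luo et al. [1], reduces it through **residual compression** with error feedback, and reports good images at compression ratios up to $100\times$. Related recursions appear in distributed training [4, 5] and in quantized diffusion networks [6].

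The theory of this method has three gaps. **(1)** The bound in [1] assumes uncorrelated errors and steps that contract by a factor $L<1$. A sampler, however, must pull nearby states apart to send them to different modes. **(2)** That bound needs compressor quality $\delta>2L^2/(1+L^2)$, which excludes aggressive compression unless $L$ is small. Later bounds for cached activations drop contraction but grow exponentially with a Lipschitz constant [7], and exact denoisers can have Lipschitz constants that grow with the dimension [8, 9]. **(3)** The analysis in [1] passes the whole context through the compressor, while implementations keep the local part exact. Luo et al. expect that this makes their bound conservative.

For stochastic samplers, Girsanov's theorem lets one measure errors along the unperturbed process [10]. Deterministic samplers have no such tool. We therefore ask: **do residuals stay small on the trajectory that compression itself creates?** For DDIM [11] with exact denoisers, bounded data and a geometric noise schedule, we obtain three results.

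- **Output compression is stable for every such distribution.** For any compressor with $\delta\ge2h$, the error is $O(R^2h/\delta)$, with no dependence on dimension or smoothness. We prove a matching worst-case lower bound for $\delta\le 1/2$ and at least $3/h$ steps (Theorems 3.2 and 3.3).

- **Hidden compression has a sharp threshold.** For one exchanged activation with a linear readout of condition number $\kappa$, the threshold is $\delta=1-\kappa^{-2}$. It does not depend on how sensitive the activation is to the state. The instability below it uses a history-dependent compressor (Theorem 3.4).

- **Fresh local data can be harmful.** When states are exchanged, there is a high-dimensional example in which a sparsifier is stable if applied to the whole context, and fails if each device keeps its own patch exact. In this model, the expectation in (3) is false (Proposition 4.1 and Theorem 4.2).

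The first result rests on an inequality that holds for a DDIM step aimed at any point whatsoever. It bounds the growth of the squared residual by changes in posterior variance and posterior information, and these changes can be summed. The direction of time matters: the same recursion, known as EF21 [4], can fail for nonsmooth convex minimization [12], whereas a DDIM step ascends a convex potential.

## 2 Preliminaries on Parallel Sampling

Let $X\sim p$ on $\mathbb R^d$ with $|X|\le R$, where $|\cdot|$ is the Euclidean norm. The posterior at state $x$ and noise level $\sigma$ is
$$\pi_{x,\sigma}(dX)\propto e^{-|x-X|^2/2\sigma^2}\,p(dX).$$
Its mean $m(x,\sigma)$ is the **exact denoiser**. The Jacobian of $m$ in $x$ is the posterior covariance divided by $\sigma^2$, so $m$ is the gradient of a convex function.

Throughout, $\sigma_k=\sigma_0(1+h)^{-k}$ for $0\le k\le K$, and $\lambda_k=1/\sigma_k$. The sampler draws a seed $\xi\sim N(0,I_d)$, sets $x_0=\sigma_0\xi$, and moves toward predictions $\hat m_k$:
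$$x_{k+1}=\frac{x_k+h\hat m_k}{1+h},\qquad\text{equivalently}\qquad z_{k+1}=z_k+h\lambda_k\hat m_k,\quad z_k=\lambda_kx_k. \tag{1}$$
Write $m_k=m(x_k,\sigma_k)$. The choice $\hat m_k=m_k$ gives uncompressed DDIM, which is the Euler sampler of rectified flow after rescaling. Unrolling (1) gives
$$x_K=\sigma_K\xi+\sum_{k<K}w_k\hat m_k,\qquad w_k=h\lambda_k/\lambda_K,\qquad \sum_{k<K}w_k<1 .$$

We use two error measures. The **prediction error** weights each step by its contribution to the output:
$$\mathcal E=\sum_{k<K}w_k\,\mathbb E|\hat m_k-m_k|^2 .$$
The **seed shift** is a backward error in the sense of Wilkinson [13]. There is a unique seed $\xi'$ from which uncompressed DDIM produces exactly $x_K$, and we set
$$\mathcal S=\sigma_K^2\,\mathbb E|\xi'-\xi|^2 .$$
Always $\mathcal S\le\mathcal E$ (Lemma B.1). A small seed shift means that compression changes the image only as much as a small change of seed can.

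## 3 Method

We first bound the growth of residuals (Section 3.1) and use that bound to analyze error feedback (Section 3.2). We then show that the rate is tight (Section 3.3) and treat hidden activations (Section 3.4).

### 3.1 Bounding Residual Growth via Posterior Information

Define the error $e_k=\hat m_k-m_k$ and the residual $r_k=m_k-\hat m_{k-1}$. For $\pi_k=\pi_{x_k,\sigma_k}$, let
$$v_k=\mathbb E_{\pi_k}|X-m_k|^2,\qquad I_k=\mathrm{KL}(\pi_k\,\|\,p).$$

**Lemma 3.1 (Energy Inequality).** *For every seed and every choice of predictions in (1),*
$$|r_{k+1}|^2-|e_k|^2\;\le\; v_k-v_{k+1}+2\sigma_k\sigma_{k+1}(I_{k+1}-I_k).$$

See Appendix B.2 for the proof. The left side is the amount by which a step increases the squared distance between the denoiser and the stored prediction. The right side involves no derivative of the denoiser, so the inequality remains useful when the posterior jumps between distant modes.

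### 3.2 Closing the Loop with Error Feedback

**Problem Formulation.** Each device owns a block of coordinates and evaluates that block of $m_k$. After one uncompressed warmup step, it broadcasts only a compressed residual:
$$\hat m_0=m_0,\qquad \hat m_k=\hat m_{k-1}+C(m_k-\hat m_{k-1}). \tag{2}$$
All devices apply (1), so they hold the same state. The input to $C$ is the step difference plus the part left unsent at the previous step, which is the error feedback of [1].

**Assumptions.** The map $C$ is a $\delta$-compressor: conditionally on the past,
$$\mathbb E|C(r)-r|^2\le(1-\delta)|r|^2 .$$
It may be biased, random or history-dependent. If each block satisfies this inequality, so does the whole tensor. We write $q=\sqrt{1-\delta}$.

**Theorem 3.2 (Closed-Loop Error Bound).** *Let $p$ be any distribution in the ball of radius $R$, in any dimension. For every $K$ and every $\delta$-compressor with $2h\le\delta\le1$, the sampler (1)–(2) with the exact denoiser satisfies*
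$$\mathcal S\le\mathcal E\le 630\,R^2\,\frac h\delta .$$

See Appendix B.4 for the proof. The bound holds at every stopping index, so it is a steady-state guarantee. The usual triangle-inequality argument assumes a bound on step differences and multiplies their square by order $\delta^{-2}$. Here nothing is assumed about step differences, and only one factor of $1/\delta$ appears.

### 3.3 Determining How Far Compression Can Go

Over a fixed noise range, $h$ is of order $1/K$. Theorem 3.2 then gives vanishing error whenever $\delta K\to\infty$. This is the right scale in the worst case.

**Theorem 3.3 (Matching Lower Bound).** *Fix a schedule with $K\ge3/h$, and let $2h\le\delta\le1/2$. For every sufficiently large $R$, there are a dimension, a distribution in the ball of radius $R$, and a deterministic memoryless $\delta$-compressor for which (1)–(2) has*
$$\mathcal E\ge\mathcal S\ge\frac{R^2}{2000}\,\frac h\delta .$$

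See Appendix B.6 for the proof.

**Communication Cost.** Consider a standard compressor on a block of size $b$. It selects a set $S$ of $s$ coordinates using shared randomness, and rounds $r_S$ to multiples of the power of two in $(|r_S|/(2\sqrt s),\,|r_S|/\sqrt s]$. The squared rounding error is at most $|r_S|^2/4$, so $\delta=3s/(4b)$ is valid. The resulting integers have squared norm $O(s)$ and take $O(s)$ bits.

For $\varepsilon\le1$, take $\delta=630h/\varepsilon^2$, with $h$ small enough that $\delta\le3/4$. Then $\mathcal E\le\varepsilon^2R^2$ with
$$O\big(d\,\varepsilon^{-2}\log(\sigma_0/\sigma_K)\big)$$
bits after warmup, plus one exponent and $O(1)$ bits per message. The main term does not depend on $K$.

### 3.4 Extending the Analysis to Hidden Activations

Suppose that the devices exchange an activation $a_k$ and pass it through a readout $G_k$, which may depend on the step and the state:
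$$\hat a_0=a_0,\qquad \hat a_k=\hat a_{k-1}+C(a_k-\hat a_{k-1}),\qquad \hat m_k=G_k(\hat a_k). \tag{3}$$
Write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Assume that, for some $\ell>0$ and all $k,a,a'$,
$$\ell|a-a'|\le|G_k(a)-G_k(a')|\le\kappa\ell|a-a'|,$$
$$\|G_k(a_k)-m_k\|\le\zeta,\qquad \|G_k(\hat a_{k-1})-G_{k-1}(\hat a_{k-1})\|\le\omega .$$
Here $\zeta$ is the network's error at the states actually visited, and $\omega$ is the drift of the readout. An exact network with a fixed readout has $\zeta=\omega=0$. No regularity is required of the map from $x_k$ to $a_k$.

**Theorem 3.4 (Stability Threshold).**

*(a) Under these assumptions, if $\gamma=1-\kappa\sqrt{1-\delta}\ge2h$, then for every distribution in the ball of radius $R$,*
$$\mathcal S\le\mathcal E\le\frac{630R^2h}{\gamma}+\frac{6(2\zeta+\omega)^2}{\gamma^2}.$$

*(b) Let $0<\delta<1$ and $\kappa\sqrt{1-\delta}>1$. For every schedule with $h\le1/4$ and $K\ge3/h$, there are a distribution in some ball of radius $R$, an exact network with a fixed invertible linear readout of condition number $\kappa$, and a history-dependent $\delta$-compressor such that*
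$$\mathcal E\ge(1-\delta)R^2/1000 .$$

See Appendices B.4 and B.7 for the proofs. With the identity as readout, part (a) extends Theorem 3.2 to learned denoisers.

Part (a) also covers a wide layer whose readout $W\in\mathbb R^{d\times N}$ has all $d$ singular values in $[\ell,\kappa\ell]$. Pad the data with $N-d$ zeros and use $G_k(a)=(Wa,\ \ell P(a-a_k))$, where $P$ gives orthonormal coordinates on $\ker W$. Then $\omega$ measures the step differences of the part of the activation that the readout ignores.

## 4 Comparison with Stale and Mixed Contexts

### 4.1 Setups

We now let the devices exchange their patches of the state $x_k$, the simplest activation upstream of the denoiser. Let $\hat x_k$ be the reconstruction known to all devices, with $\hat x_0=x_0$.

**Common context.** Every device evaluates its block of the exact denoiser at $\hat x_k$, so $\hat m_k=m(\hat x_k,\sigma_k)$.

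**Mixed context.** Each device first replaces its own patch of $\hat x_k$ by the current value, and then evaluates its block.

Call the reconstruction *$\theta$-stale* if each coordinate of $\hat x_k$ is copied from one of $x_0,\dots,x_k$ and, for $k\ge1$, at least a fraction $\theta$ of each patch is copied from a step before $k$. Displaced parallelism is the case $\theta=1$. Residual compression with a sparsifier that transmits a fraction $1-\theta$ of each patch is also $\theta$-stale. This includes top-$k$ and N:M sparsifiers.

### 4.2 Main Results

**Proposition 4.1 (Common Context).** *Let the data lie in the ball of radius $R$. If every coordinate of $\hat x_k$ is at most $\tau\le1/h$ steps old, the common-context sampler satisfies*
$$\mathcal S\le12\,\tau hR\,(R+\sigma_K\sqrt d).$$
*The same bound holds with $\tau=3/\delta$ if $\hat x_k$ comes from residual compression of the state with any $\delta$-compressor, $\delta\ge4h$.*

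The proof adapts the analysis of error feedback for nonsmooth optimization in [14].

**Theorem 4.2 (Mixed Context).** *Give two devices $n$ coordinates each, and let $R=\sqrt n$. Let $X$ equal $(U,0)$ or $(0,U)$ with equal probability, where $U$ is uniform on the sphere of radius $R$. Fix $\theta\in(0,1]$ and a schedule with $h\le1/2$, $\sigma_0^2>8/\theta^3$ and $\sigma_K\le1/10$. With probability tending to one as $n\to\infty$, every mixed-context sampler with a $\theta$-stale reconstruction satisfies*
$$\operatorname{dist}(x_K,\operatorname{supp}p)\ge\tfrac45R\qquad\text{and}\qquad|\xi'-\xi|\ge\tfrac13|\xi| .$$

See Appendix B.8 for both proofs. In this example every image has exactly one textured patch. An outdated patch carries extra noise, so each device concludes that the texture belongs to the other, and both patches come out blank. By contrast, under Theorem 3.2 or Proposition 4.1, the relative seed shift on these data tends to zero with $h$ over a fixed noise range, uniformly in $n$.

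## 5 Conclusion

For DDIM with exact denoisers of bounded data, residual compression of the output is stable without contraction or smoothness. In the range of Theorem 3.3, its worst-case error has order $R^2h/\delta$. A compressor threshold that persists for small steps appears when the tensor is compressed in a different metric from that of the output. When states are exchanged, agreement between devices can matter more than freshness.

## A Limitations

The model has one compressed exchange per step. It does not cover a full stack of compressed attention layers, classifier-free guidance or multistep solvers. For learned networks, accuracy is required at the visited states, which is a different condition from a small training loss.

A small seed shift does not by itself imply closeness of images or of distributions. The constants are not optimized and give no useful numerical bound at 28 steps.

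The lower bounds use high-dimensional worst cases. Theorem 3.3 concerns the class of $\delta$-compressors, so particular compressors or other protocols may do better. Theorem 3.4 leaves the equality case open, and Theorem 4.2 concerns reuse of the unscaled state.

## B Compression Error Analysis

### B.1 Analysis Overview

The upper bounds follow the pattern of a dissipativity argument [15]. Lemma 3.1 bounds the residual energy that the sampler supplies, and the compressor removes a fixed fraction at each step. The proof of that lemma is the classical exchange argument for regularization paths. Lemma B.2 uses the variational formula for relative entropy as in [16]. Theorems 3.3 and 3.4(b) use the freezing transition of the random energy model, whose relevance to diffusion is known from [17] and from the random codes of [8].

### B.2 Seed Shift and Residual Energy

Injectivity of an exact DDIM step is known (see, for example, [18]). We use the following quantitative form.

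**Lemma B.1.** *The seed $\xi'$ exists and is unique, and $\mathcal S\le\mathcal E$.*

*Proof.* The uncompressed step $T_k(z)=z+h\lambda_km(\sigma_kz,\sigma_k)$ is the gradient of a 1-strongly convex function. It is therefore a bijection with a 1-Lipschitz inverse. Set $z'_K=z_K$, $z'_k=T_k^{-1}(z'_{k+1})$ and $\xi'=z'_0$. Since $z_{k+1}=T_k(z_k)+h\lambda_ke_k$,
$$|z_k-z'_k|\le|z_{k+1}-z'_{k+1}|+h\lambda_k|e_k| .$$
Hence $\sigma_K|\xi'-\xi|\le\sum_kw_k|e_k|$. Cauchy–Schwarz and $\sum_kw_k<1$ finish the proof. ∎

*Proof of Lemma 3.1.* Put $c=\hat m_k$. By (1), there is a vector $u$ with $x_k=c+\sigma_ku$ and $x_{k+1}=c+\sigma_{k+1}u$. For a probability measure $\rho$, define
$$I(\rho)=\mathrm{KL}(\rho\|p),\qquad Q(\rho)=\mathbb E_\rho|X-c|^2,\qquad F(\rho)=\mathbb E_\rho\langle u,X-c\rangle .$$
By the Gibbs variational principle, $\pi_{x,\sigma}$ minimizes $I(\rho)+\mathbb E_\rho|x-X|^2/(2\sigma^2)$. Substitute $x=c+\sigma u$, drop a constant and multiply by $\sigma$. This shows that $\pi_{c+\sigma u,\sigma}$ minimizes
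$$\sigma I(\rho)+\frac{Q(\rho)}{2\sigma}-F(\rho).$$

Compare $\pi_k$ with $\pi_{k+1}$ at $\sigma=\sigma_k$, and compare them in the opposite order at $\sigma=\sigma_{k+1}$. Adding the two inequalities cancels $F$ and gives
$$\tfrac12(\lambda_{k+1}-\lambda_k)\big(Q(\pi_{k+1})-Q(\pi_k)\big)\le(\sigma_k-\sigma_{k+1})(I_{k+1}-I_k).$$
Thus $Q(\pi_{k+1})-Q(\pi_k)\le2\sigma_k\sigma_{k+1}(I_{k+1}-I_k)$. Finally, $Q(\pi_k)=v_k+|e_k|^2$ and $Q(\pi_{k+1})=v_{k+1}+|r_{k+1}|^2$. ∎

### B.3 Information Along a Perturbed Trajectory

**Lemma B.2.** *Let $\xi$ be standard Gaussian, and let $b$ be any random vector, arbitrarily dependent on $\xi$. Then $I=\mathrm{KL}(\pi_{\sigma\xi+b,\sigma}\|p)$ satisfies*
$$\sigma^2\,\mathbb EI\le3R^2+4R\,\mathbb E|b| .$$

*Proof.* Let $m$ be the posterior mean and $\mu$ the mean of $p$. The quantity $I$ is finite because $p$ has bounded support. Comparing the posterior with $\rho=p$ in the variational principle gives
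$$\sigma^2I\le\langle\sigma\xi+b,\,m-\mu\rangle+\tfrac12R^2\le\sigma\langle\xi,m-\mu\rangle+2R|b|+\tfrac12R^2 .$$
Set $\Lambda=\log\mathbb E_pe^{2\langle\xi,X\rangle/\sigma}-2\langle\xi,\mu\rangle/\sigma$. The Donsker–Varadhan inequality gives $2\langle\xi,m-\mu\rangle/\sigma\le I+\Lambda$. Substituting and rearranging,
$$\sigma^2I\le\sigma^2\Lambda+4R|b|+R^2 .$$
By Jensen's inequality, $\mathbb E\Lambda\le\log\mathbb E_pe^{2|X|^2/\sigma^2}\le2R^2/\sigma^2$. ∎

### B.4 Error Analysis for Residual Compression

**Proposition B.3.** *Let $2h\le\gamma\le1$ and $\nu\ge0$. Suppose that the predictions in (1) satisfy*
$$\|e_0\|^2\le\nu,\qquad \|e_k\|^2\le(1-\gamma)\|r_k\|^2+\nu\quad(1\le k<K).$$
*Then $\mathcal E\le(630R^2h+6\nu)/\gamma$.*

*Proof.* Define
$$\mathcal E_n=h\sigma_n\sum_{k<n}\lambda_k\|e_k\|^2,\qquad \mathcal E_*=\max_{n\le K}\mathcal E_n .$$
These are finite by induction, since $|r_k|\le2R+|e_{k-1}|$. Also $\mathcal E_K=\mathcal E$ and $\mathcal E_1\le\nu$.

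*Step 1: information.* By (1), $x_n=\sigma_n\xi+b_n$ with $b_n=h\sigma_n\sum_{k<n}\lambda_k\hat m_k$. The coefficients sum to less than one, so $\mathbb E|b_n|\le R+\sqrt{\mathcal E_*}$. Lemma B.2 gives
$$\sigma_n^2\,\mathbb EI_n\le J:=7R^2+4R\sqrt{\mathcal E_*}.$$

*Step 2: energy supplied.* Fix $1\le n<K$. Multiply Lemma 3.1 by $\lambda_{k+1}$ and sum over $0\le k<n$. Summation by parts, with $0\le v_k\le R^2$ and $I_k\ge0$, gives
$$\sum_{k=1}^n\lambda_k\big(|r_k|^2-|e_{k-1}|^2\big)\le\lambda_nR^2+2\sigma_{n-1}I_n+2h\sum_{k=1}^{n-1}\sigma_kI_k .$$
Since $h\sum_{k<n}\lambda_k\le\lambda_n$, the right side has expectation at most
$$\lambda_n\big(R^2+2(2+h)J\big)\le\lambda_{n+1}(R^2+4J).$$

*Step 3: energy removed.* Let $V=\sum_{k=1}^n\lambda_k\|r_k\|^2$. The hypothesis and $(1+h)(1-\gamma)\le1-\gamma/2$ give
$$\sum_{k=1}^n\lambda_k\|e_{k-1}\|^2\le(1-\gamma/2)V+\nu\lambda_{n+1}/h .$$
Together with Step 2, this yields $V\le(2\lambda_{n+1}/\gamma)(R^2+4J+\nu/h)$.

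*Step 4: closing the bound.* The hypothesis also gives $\mathcal E_{n+1}\le h\sigma_{n+1}V+\nu$. With $t=2h/\gamma\le1$, taking the maximum over $n$ gives
$$\mathcal E_*\le t\big(29R^2+16R\sqrt{\mathcal E_*}\big)+\frac{3\nu}\gamma\le29tR^2+128t^2R^2+\frac{\mathcal E_*}2+\frac{3\nu}\gamma .$$
Therefore $\mathcal E_*\le314\,tR^2+6\nu/\gamma$. ∎

*Proof of Theorem 3.2.* By (2), $e_0=0$ and $e_k=C(r_k)-r_k$. Apply Proposition B.3 with $\gamma=\delta$ and $\nu=0$, and then Lemma B.1. ∎

*Proof of Theorem 3.4(a).* We have $\|e_0\|\le\zeta$. For $k\ge1$,
$$\|e_k\|\le\zeta+\kappa\ell q\,\|a_k-\hat a_{k-1}\|\le\zeta+\kappa q\,\|G_k(a_k)-G_k(\hat a_{k-1})\|\le(1-\gamma)\|r_k\|+2\zeta+\omega .$$
By convexity of the square, $\|e_k\|^2\le(1-\gamma)\|r_k\|^2+(2\zeta+\omega)^2/\gamma$. Apply Proposition B.3 and Lemma B.1. ∎

### B.5 A Denoiser That Jumps at a Prescribed Step

We use a standard fact about the random energy model [19]. Let $\xi_1,\dots,\xi_M$ be independent standard Gaussians, and fix $t>1$. As $M\to\infty$, the decreasingly ordered entries of $\operatorname{softmax}(t\sqrt{2\ln M}\,\xi)$ converge in law to a Poisson–Dirichlet sequence, whose terms are almost surely positive and distinct.

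**Lemma B.4.** *Fix the schedule and $1\le j<K$. There are distributions supported on spheres of radius $A$ for which uncompressed DDIM satisfies*
$$|m_{j+1}-m_{j-1}|/A\to1\quad\text{in probability as }A\to\infty .$$

*Proof.* Put $s_k=A\lambda_k$, $s_*=\sqrt{s_{j-1}s_j}$ and $M=\lceil e^{s_*^2/2}\rceil$. Let $X$ be $A$ times a uniformly random standard basis vector of $\mathbb R^M$. Identifying $\pi_k$ with its vector of weights, we have
$$\pi_k=\operatorname{softmax}(s_kz_k),\qquad m_k=A\pi_k,\qquad z_{k+1}=z_k+hs_k\pi_k .$$
The following estimates hold with probability tending to one.

Let $k<j$, so that $t=s_k/s_*<1$ is fixed. There are $M^{1-t^2-o(1)}$ indices with $\xi_i\ge ts_*$, and $\max_i\xi_i\le(1+o(1))s_*$. Hence
$$\sum_ie^{s_k\xi_i}\ge M^{1+t^2-o(1)},\qquad \max_ie^{s_k\xi_i}\le M^{2t+o(1)} .$$
Every entry of $\operatorname{softmax}(s_k\xi)$ is therefore at most $M^{-(1-t)^2+o(1)}$.

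Changing each $\xi_i$ by at most $M^{-c}$, for a fixed $c>0$, changes these entries by factors $1+o(1)$. By induction, $\max_i|z_{k,i}-\xi_i|\le M^{-c}$ for some $c>0$ and all $k\le j$. In particular, $|m_{j-1}|^2\le A^2\max_i\pi_{j-1,i}=o(A^2)$.

At step $j$ we have $s_j/s_*>1$. Neither the perturbation of $\xi$ nor the rounding of $M$ changes the weights by more than a factor $1+o(1)$. Let $g$ be the gap between the two largest entries of $\pi_j$, and label the largest by $1$. By the cited fact, $1/g$ is bounded in probability.

The next step increases every difference $z_{j,1}-z_{j,i}\ge0$, $i\ne1$, by at least $hs_jg$. Since $s_{j+1}\ge s_j$,
$$\sum_{i\ne1}\frac{\pi_{j+1,i}}{\pi_{j+1,1}}\le e^{-hs_j^2g}\sum_{i\ne1}\frac{\pi_{j,i}}{\pi_{j,1}}\le\frac{e^{-hs_j^2g}}{g}\to0$$
in probability. Thus $|m_{j+1}|/A\to1$. ∎

### B.6 Tightness of the Rate

*Proof of Theorem 3.3.* Let $n=\lceil1/h\rceil$ and $A^2=R^2/(2n)$. Since $h\le1/4$, we have $A^2\ge R^2h/3$ and $K>2n$.

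Take the product of the distributions in Lemma B.4 for $j=K-2n,\dots,K-1$. Add one coordinate, with unit vector $u$, on which the data vanish. Define
$$C(r)=r+q|r|\,u .$$
This is a $\delta$-compressor whose error always points along $u$. All other coordinates therefore follow uncompressed DDIM, block by block. Since $m_k-m_{k-1}$ is orthogonal to $e_{k-1}$,
$$|e_k|^2=(1-\delta)\big(|e_{k-1}|^2+|m_k-m_{k-1}|^2\big)=\sum_{i=1}^k(1-\delta)^{k-i+1}|m_i-m_{i-1}|^2 .$$

With probability tending to one as $R\to\infty$, every block $j$ contributes at least $A^2/3$ to the sum of the squared increments at $i=j$ and $i=j+1$. Work on this event.

Let $B=\lfloor1/\delta\rfloor$, so $2\le B\le n$, and fix $K-n\le k<K$. The last $B$ terms of the sum have coefficients at least $(1-\delta)^{1/\delta}\ge1/4$. They contain both increments of $B-1\ge1/(3\delta)$ blocks. Hence
$$|e_k|^2\ge\frac{A^2}{36\delta}\ge\frac{R^2h}{108\delta}.$$
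Each of these $n$ steps has $w_k\ge h(1+h)^{-n}\ge h/4$, so their total weight is at least $1/4$.

Uncompressed DDIM keeps $\langle z_k,u\rangle$ constant. Consequently,
$$\sigma_K\langle\xi'-\xi,u\rangle=\sum_kw_k|e_k|\ge\frac14\sqrt{\frac{R^2h}{108\delta}} .$$
Squaring and taking expectations proves the claim for large $R$. ∎

### B.7 Instability Beyond the Threshold

*Proof of Theorem 3.4(b).* Take the product of two blocks. The first is the distribution of Lemma B.4 with $j=1$. The second is uniform on the two points $\pm(\alpha,\alpha)$ of a plane, with $\alpha=qA/24$. Thus $R^2=A^2+2\alpha^2$.

Let $W$ be the identity on the first block and $\operatorname{diag}(\kappa,1)$ on the plane. Set $a_k=W^{-1}m_k$ and $G_k=W$. If $y_k$ is the average of the planar coordinates of $x_k$, the planar part of $m_k$ is
$$\alpha\tanh(2\alpha y_k/\sigma_k^2)\,(1,1).$$
Since $q\kappa>1$, we can fix $\eta\in(0,1/4]$ with
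$$2/\kappa+5\eta<q(2-3\eta). \tag{4}$$

*The compressor.* It always transmits the first block exactly. It also transmits the plane exactly before the first step $k_0\in\{1,2\}$ at which the first block's residual has norm at least $A/3$. By Lemma B.4, such a step exists with probability tending to one as $A\to\infty$.

For $k\ge k_0$, put $\epsilon_k=(-1)^{k-k_0-1}\operatorname{sign}(y_{k_0})$. The compressor makes the planar prediction equal to
$$\epsilon_k(-\alpha,\alpha)+t_k(1,1),\qquad t_k=(1+h)\epsilon_{k+1}\eta\alpha-y_k/h .$$
By (1), this forces $y_{k+1}=\epsilon_{k+1}\eta h\alpha$. If this choice would violate $|W^{-1}e_k|\le q|W^{-1}r_k|$, the compressor transmits exactly instead, so it is always a $\delta$-compressor. We show that, with probability tending to one, no violation occurs.

*Step $k_0$.* Here $|y_{k_0}|\le2h\alpha+o(\alpha)$, so $|t_{k_0}|\le3\alpha$. Each planar coordinate of $e_{k_0}$ is at most $5\alpha$ in absolute value. Therefore
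$$|W^{-1}e_{k_0}|\le8\alpha=qA/3\le q|W^{-1}r_{k_0}| .$$

*Steps $k>k_0$.* Now $|t_k|\le3\eta\alpha$, and the planar part of $m_k$ is $\epsilon_k(\alpha,\alpha)+o(\alpha)$. So
$$e_k=\epsilon_k(-2\alpha,0)+t_k(1,1)+o(\alpha),\qquad |W^{-1}e_k|\le(2/\kappa+5\eta)\alpha .$$
The second planar coordinate of $W^{-1}r_k$ is $2\epsilon_k\alpha-t_{k-1}+o(\alpha)$. We have $\epsilon_kt_{k-1}\le3\eta\alpha$, which at $k=k_0+1$ follows from the choice of signs. Hence $|W^{-1}r_k|\ge(2-3\eta)\alpha-o(\alpha)$, and (4) rules out a violation.

It follows that $|e_k|\ge\alpha$ for all $3\le k<K$. These steps have total weight $1-(1+h)^{3-K}\ge2/3$. For large $A$, we obtain $\mathcal E\ge(2/3-o(1))\alpha^2\ge q^2R^2/1000$. ∎

### B.8 Analysis of Common and Mixed Contexts

*Proof of Proposition 4.1.* Let $x'_k$ be the uncompressed trajectory ending at $x_K$. Put
$$D_k=\lambda_k(x_k-x'_k),\qquad \Delta_k=m(\hat x_k,\sigma_k)-m(x'_k,\sigma_k).$$
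Then $D_{k+1}=D_k+h\lambda_k\Delta_k$. Monotonicity of the denoiser gives $\langle\Delta_k,\hat x_k-x'_k\rangle\ge0$, and $|\Delta_k|\le2R$. Hence
$$|D_{k+1}|^2\ge|D_k|^2-4Rh\lambda_k^2\,|\hat x_k-x_k| .$$
Since $D_K=0$ and $D_0=\xi-\xi'$,
$$\mathcal S\le4R\sum_kw_k\,\frac{\sigma_K}{\sigma_k}\,\|\hat x_k-x_k\| . \tag{5}$$

All predictions lie in the ball of radius $R$, so (1) gives $\|x_{j+1}-x_j\|\le h(\sigma_j\sqrt d+2R)$. If the coordinates are at most $\tau\le1/h$ steps old, summing $\tau$ increments gives
$$\|\hat x_k-x_k\|\le\tau h(3\sigma_k\sqrt d+2R).$$

For residual compression, $\|\hat x_k-x_k\|\le\sum_{i=1}^kq^i\|x_{k-i+1}-x_{k-i}\|$. Since $q(1+h)\le1-\delta/4$, this is at most $(4h/\delta)(\sigma_k\sqrt d+2R)$. Substituting either estimate into (5) proves the claim. ∎

*Proof of Theorem 4.2.* Superscripts denote patches. At noise level $\sigma$, let $f(t)=\mathbb Ee^{tU_1/\sigma^2}$. Let $B=\mathsf I_{n/2}/\mathsf I_{n/2-1}$ be the ratio of modified Bessel functions. The standard formula for exponential moments on a sphere gives $(\log f)'(t)=(R/\sigma^2)B(Rt/\sigma^2)$ and
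$$m^i(x,\sigma)=\frac{f(|x^i|)}{f(|x^1|)+f(|x^2|)}\;R\,B\!\left(\frac{R|x^i|}{\sigma^2}\right)\frac{x^i}{|x^i|}. \tag{6}$$
The Bessel recurrence gives $1/B(t)=n/t+\mathsf I_{n/2+1}(t)/\mathsf I_{n/2}(t)$, and the last ratio lies in $(0,1)$. Thus
$$\frac t{n+t}\le B(t)\le\frac tn . \tag{7}$$

*A typical seed.* With probability tending to one, both patches have $|\xi^i|=(1+o(1))R$, and each has at most $\theta n/2$ coordinates of magnitude below $\theta/2$. Any $\theta n$ coordinates of a patch then have squared norm at least $\theta^3n/8$. Work on this event.

*Both patches stay blank.* By (6), each device's prediction is a nonnegative multiple of its own patch. So $z^i_k=\beta^i_k\xi^i$, where $\beta^i_0=1$ and $\beta_k^i$ is nondecreasing in $k$. By (7), $\beta^i_1\le1+h/\sigma_0^2$.

We prove by induction that $\beta^i_k\le1+h/\sigma_0^2+o(1)$ for $1\le k\le K$. Put $H=(1+h)^2-1$. The induction hypothesis and convexity of the square give
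$$|x^i_k|^2\le\sigma_k^2n\,\big(1+H/\sigma_0^2+o(1)\big).$$
In the reconstruction of the other patch $i'$, every coordinate is at least $\sigma_k$ times the corresponding seed coordinate in magnitude. For the stale coordinates, the factor is at least $\sigma_{k-1}$. Hence
$$|\hat x^{i'}_k|^2\ge\sigma_k^2n\,\big(1+H\theta^3/8-o(1)\big).$$

Because $\theta^3/8>1/\sigma_0^2$, the remote norm exceeds the local norm by at least $cR$, with $c>0$ independent of $n$. Between these two norms, (7) gives $(\log f)'\ge c'R$ for another such constant. The first factor in (6), as computed by device $i$, is therefore at most $e^{-cc'n}$. So $\beta^i_{k+1}=\beta^i_k+o(1)$, which completes the induction.

As $h/\sigma_0^2\le1/16$, we obtain $|z^i_K|\le1.1R$ and $|x^i_K|\le0.11R$ for both patches. Every data point has a patch of norm $R$, which proves the distance bound.

*No nearby seed gives this output.* Suppose $|\xi'-\xi|<|\xi|/3$. Since $\sqrt2/3<1/2$, both patches of $\xi'$ have norm at least $R/2$ for large $n$. Along uncompressed DDIM from $\xi'$, neither patch norm of $z'_k$ decreases.

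At each step, one patch has first factor at least $1/2$ in (6). When $\lambda_k\ge2$, its Bessel factor is also at least $1/2$, by (7). The sum of the two patch norms then grows by at least $h\lambda_kR/4$.

The first $\lambda_k\ge2$ is at most $3$, and $\lambda_K\ge10$. The final sum of patch norms is therefore at least $R+7R/4$. But $z'_K=z_K$, for which this sum is at most $2.2R$. This contradiction proves the seed bound. ∎
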